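# Recursive Operators Cannot Uniformly Raise the Success Probability of Partial Inductive Inference Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a recursive operator can improve the chance that a machine identifies a recursive function in the limit, when the operator must serve all machines, partial ones included. Let $p<q$, and let success require a conjecture at every step. Then some operator turns success probability $p$ into $q$ throughout a class of functions just in case that class can be identified with probability $q$ with no machine attached. On the class of all recursive functions, operators that combine several machines guarantee no more than copying does. If finitely many conjectures may be missing, it is still impossible to raise $p$ to $q$ on that class. Some voting then becomes possible, and we characterize what finite teams of operators can guarantee.

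## 1 Introduction

This article asks whether an unreliable scientist can be made more reliable by a device that consults it. Osherson, Stob & Weinstein (1989), hereafter OSW, call such a device an "improvement operator." Their scientists are partial recursive functions from data to programs, and their devices are recursive operators. An operator may question its scientist about any data and may have many questions pending at once. It sees neither the scientist's program nor its running time, and a question may go unanswered forever.

When the program is available, much improvement is possible. Success with probability above $\frac12$ can be made certain (Wiehagen, Freivalds & Kinber, 1984; Pitt, 1989). Any $n$ scientists of whom $m$ succeed can be replaced by $\lfloor n/m\rfloor$ scientists of whom one succeeds (Pitt & Smith, 1988). OSW record that an operator performs the first conversion for total scientists. In their Proposition 57 they conclude that an operator performs it for all scientists.

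We show that this conclusion fails for every probability less than 1, and we determine what holds instead. Call identification *strict* if, as in OSW, a conjecture is required at every step, and *lenient* if finitely many may be missing. All of the following concern operators that must serve partial as well as total scientists.

- Let $p<q$, and let $H$ be any class of total recursive functions. For strict identification, an operator raises success probability $p$ to $q$ on $H$ if and only if $H$ is identifiable with probability $q$ outright. So whenever such a guarantee can be given, it can be given by ignoring the scientist. On the class of all total recursive functions, no operator raises $0.99$ to $0.991$.
- For strict identification on that full class, whatever a finite team of operators can guarantee from $n$ scientists can be guaranteed by having each operator copy one fixed scientist.
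- For lenient identification on the full class, it remains impossible to raise $p$ to $q$. Finite teams of operators now have exactly one resource beyond copying: they can vote, in two groups of which one is sure to work.

The last two results give the exact cost of doing without programs. Suppose that 40 of 100 scientists succeed, and that we want a team in which somebody succeeds. With programs, 2 members suffice. With operators, the least possible number is 23 for lenient identification and 61 for strict identification.

By Myhill & Shepherdson (1955), a total recursive transformation that sends equivalent programs to equivalent programs is induced by a recursive operator. So every program transformation that raises success probability, for all scientists and all total recursive functions, must send some two programs for one scientist to different scientists.

The closest earlier results are in OSW. Their Proposition 71 shows that no operator makes all scientists total while preserving their successes. This closes one route to probability improvement but leaves others open. Their Proposition 70 separates programs from operators by means of a set of padded programs. Jain, Kötzing & Stephan (2012) study the enlargement of a scientist's scope when its program is given. Our voting scheme belongs to the theory of limit standardization (Kinber, 1975; Freivalds & Wiehagen, 1979). Other borrowed techniques are credited where they occur.

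Section 2 fixes the paradigm. Sections 3 and 4 treat probabilities and teams under strict identification, and Section 5 treats both under lenient identification.

## 2 The paradigm

### 2.1 Preliminaries

Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial recursive functions on the natural numbers $N$, and let $\mathcal T$ be the class of total ones. The part of $\varphi_i$ computed within $s$ steps is $\varphi_{i,s}$. We write $f[s]$ for the sequence $f(0),\ldots,f(s)$, and $lh(\sigma)$ for the length of $\sigma$. A *scientist* is a partial recursive function from finite sequences to $N$, and $\mathcal{SCI}$ is the class of scientists. We put $[n]=\{1,\ldots,n\}$.

A *limit procedure* is a total recursive function of $f[s]$ and possibly of further parameters. It *converges* on $f$ if its output is constant for large $s$. One limit procedure may take the current outputs of others as parameters.

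A condition on a number $w$ and a function $f$ is *refutable* if its failure is recursively enumerable, uniformly in $f$. To *search* for $w$ is to output on $f[s]$ the least $w\le s$ not refuted from $f[s]$ within $s$ steps, or $s$ if there is none. The search converges just in case some $w$ satisfies the condition, and it then converges to such a $w$.

### 2.2 Criteria of success

We call $e$ a *program for* $f$ if $\varphi_e=f$. The phrase "$e$ is *correct* for $f$" may be read throughout in either of two ways: $\varphi_e$ is an infinite subset of $f$ (the criterion of OSW), or $\varphi_e=f$ (the usual one). Every result holds under each reading.

**(1) DEFINITION:** Let $\theta\in\mathcal{SCI}$ and $f\in\mathcal T$.

(a) $\theta$ *leniently identifies* $f$ if there is a correct $e$ with $\theta(f[s])=e$ for all large $s$.

(b) $\theta$ *strictly identifies* $f$ if, in addition, $\theta(f[s])$ is defined for all $s$.

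Let $Coin$ be the set of infinite binary sequences, with the fair-coin measure $\mathcal M$. For $c\in Coin$, let $fc$ be the function $x\mapsto\langle f(x),c_x\rangle$, and put $\theta_c(f[s])=\theta((fc)[s])$. Definition (1) applies to $\theta_c$ as it stands. All sets of coins considered below are Borel.

**(2) DEFINITION:** In either sense of identification:

(a) $\theta$ identifies $f$ *with probability* $p$ if $\mathcal M\{c\mid\theta_c\text{ identifies }f\}\ge p$.

(b) $H\subseteq\mathcal T$ is *identifiable with probability* $p$ if one scientist identifies each $f\in H$ with probability $p$.

(c) $H$ is *identifiable by a team of* $k$ if there are $k$ scientists such that each $f\in H$ is identified by at least one of them.

From a program for $\theta$ we obtain a total scientist $\overline\theta$, its *delay*. On $\sigma$ it repeats the value of $\theta$ on the longest initial segment of $\sigma$ on which the program halts within $lh(\sigma)$ steps, and it outputs 0 if there is none. If $\theta$ eventually outputs $e$ at every step on some data stream, so does $\overline\theta$. Hence (2)b and (2)c do not depend on the sense of identification.

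We use the familiar method of amalgamation (Freivalds & Wiehagen, 1979; Case & Smith, 1983). Take the set of $i\le b$ such that $\varphi_{i,lh(\sigma)}$ does not contradict $\sigma$. Let $A(\sigma,b)$ be a program, depending only on this set, that runs its members in parallel and returns the first value found. Then $A(f[s],b)$ converges to an index $A(f,b)$ for the union of those $\varphi_i$, $i\le b$, that are included in $f$. So $A(f,b)$ is correct if some index $\le b$ is correct. If $A(f,b)$ is correct, so is $A(f,b')$ for every $b'\ge b$.

### 2.3 Improvement operators

A *panel* is an $n$-tuple $\vec\theta$ of scientists, called its *members*. Panels are ordered by inclusion in each place. The letters $\rho,\chi$ denote *finite* panels, whose members are finite functions. For $S\subseteq[n]$, the panel $\vec\theta|S$ results from replacing each member outside $S$ by the empty function.

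An *operator* is a recursive operator (Rogers, 1967, Section 9.8) of one or more arguments. Operators are closed under composition and have the following property.

**(3) PROPERTY:** Let $J$ be an operator.

(a) If $\vec\theta\subseteq\vec\theta'$ then $J(\vec\theta)\subseteq J(\vec\theta')$.

(b) If $J(\vec\theta)(\sigma)=v$ then $J(\rho)(\sigma)=v$ for some finite $\rho\subseteq\vec\theta$. The relation $J(\rho)(\sigma)=v$ is recursively enumerable.

(c) A program for $J(\vec\theta)$ can be computed from programs for the members of $\vec\theta$.

Conversely, an enumerable set of rules "if the panel includes $\rho$, output $v$ on $\sigma$" defines an operator, provided that no panel receives two outputs on one $\sigma$.

### 2.4 Two lemmas about teams

A *coding* is a map $f\mapsto f^*$ of $\mathcal T$ into itself, together with total recursive functions $enc$ and $dec$, such that:

- $f^*[s]$ is computable from $f[s]$;
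- if $a$ is a program for $f$, then $enc(a)$ is a program for $f^*$;
- if $\varphi_e$ is an infinite subset of $f^*$, then $dec(e)$ is a program for $f$.

The first lemma is a form of the fact that no team identifies $\mathcal T$ (Smith, 1982). It forces mind changes in the manner of Blum & Blum (1975).

**(4) LEMMA:** For any finitely many scientists there is a coding such that none of them leniently identifies any $f^*$.

PROOF: For no scientists, let $f^*(x)$ be the code of $f[x]$. Now let a coding and one further scientist $\theta$ be given, and put $\psi(f[s])=dec(\overline\theta(f^*[s]))$. Then $\psi$ is total, and it converges on $f$ to a program for $f$ whenever $\theta$ leniently identifies $f^*$.

Suppose that every sequence has an extension on which $\psi$ takes a different value. Form $h(f)$ by writing $f(0)$, then the first block that changes the value of $\psi$, then $f(1)$, then the first block that changes it again, and so on. Otherwise $\psi$ has a constant value $e$ on the extensions of some $\sigma$, and we may lengthen $\sigma$ so that it is not an initial segment of $\varphi_e$. In this case let $h(f)$ be $\sigma$ followed by $f$.

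In both cases $h(f)[s]$ is computable from $f[s]$, and programs for $f$ and $h(f)$ are computable from each other. Also, $\psi$ never converges on $h(f)$ to a program for $h(f)$. So $f\mapsto h(f)^*$ is a coding that defeats $\theta$ as well as the earlier scientists. ■

The second lemma extracts from the theorem of Pitt (1989) a form that needs no probabilistic scientist. Intervals are finite, nonempty intervals of $N$.

**(5) LEMMA:** Let $r\ge2$ and $H\subseteq\mathcal T$. Let the relation "interval $I$ is *heavy* at $s$" be recursively enumerable, uniformly in $f$ and in a parameter to which some limit procedure converges on $f$. Suppose that for each $f\in H$:

(a) at no $s$ are $r$ pairwise disjoint intervals heavy; and

(b) some interval $[e,e']$, with $e$ correct for $f$, is heavy at all large $s$.

Then $H$ is identifiable by a team of $r-1$.

PROOF: For $0\le i\le r-2$, scientist $i$ searches for a pair $(b,s_0)$ such that at no $s\ge s_0$ are $i+1$ disjoint subintervals of $[b,\infty)$ heavy. It conjectures $A(f[s],b)$ for its current $b$.

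Fix $f\in H$. Let $\nu(b)$ be the limit superior, over $s$, of the greatest number of disjoint subintervals of $[b,\infty)$ heavy at $s$. Let $i$ be the least value of $\nu$. For $b\le e$, the hypotheses give
$$r-1\ge\nu(b)\ge\nu(e'+1)+1>i.$$
Thus $i\le r-2$. The search of scientist $i$ converges, and its final $b$ satisfies $\nu(b)\le i$. Hence $b>e$, so $A(f,b)$ is correct. ■

**(6) COROLLARY:** (Pitt, 1989) For $0<q\le1$, a class is identifiable with probability $q$ just in case it is identifiable by a team of $\lfloor1/q\rfloor$. In particular, $\mathcal T$ is not identifiable with positive probability.

PROOF: Let $r=\lfloor1/q\rfloor+1$, so that $q>1/r$. Given $\theta$, call $I$ heavy at $s$ if $\mathcal M\{c\mid\theta_c(f[s])\in I\}>1/r$, and apply Lemma (5), taking for $e$ the least correct index. Conversely, a scientist can use its coin to choose a team member uniformly. The last claim follows from Lemma (4). ■

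## 3 Probability improvement

### 3.1 Definition and characterization

**(7) DEFINITION:** An operator $J$ *raises $p$ to $q$ on* $H\subseteq\mathcal T$ if, for all $\theta\in\mathcal{SCI}$ and $f\in H$, whenever $\theta$ identifies $f$ with probability $p$, $J(\theta)$ identifies $f$ with probability $q$. We add "strictly" or "leniently" to indicate the sense of identification.

**(8) PROPOSITION:** Let $0\le p<q\le1$ and $H\subseteq\mathcal T$. Some operator strictly raises $p$ to $q$ on $H$ if and only if $H$ is identifiable with probability $q$.

The proof occupies the rest of this section.

### 3.2 Families of operators

A *family* $(J_c)$ of $n$-place operators is either of the following.

- A finite list of operators indexed by $c\in[k]$. Here $\mathcal M$ is the uniform measure on $[k]$, and an *$s$-cell* is a singleton.
- One operator $J$, with $J_c(\vec\theta)(f[s])=J(\vec\theta)((fc)[s])$ for $c\in Coin$. Here an *$s$-cell* is the set of coins with given first $s+1$ tosses.

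In both cases there are finitely many $s$-cells, and $J_c(\vec\theta)(f[s])$ depends on $c$ only through its $s$-cell.

Given $p<q$, choose $n=2^l$ and $m\ge1$ such that $p'=m/n$ satisfies $p\le p'<q$. The *mixture* of a panel is the scientist that uses its first $l$ tosses to choose a member, conjectures 0 until they are available, and copies the chosen member afterwards. Forming the mixture is an operator. Composing it with an operator that raises $p$ to $q$ on $H$ gives a family with this property:

**(9)** If $S$ has $m$ elements and $\theta_i$ identifies $f\in H$ for every $i\in S$, then $\mathcal M\{c\mid J_c(\vec\theta|S)\text{ identifies }f\}\ge q$.

Two scientists *clash* on $f[s]$ if both are defined there and their values differ. The next lemma divides a family into two parts. In one part, each $J_c$ can be stopped by silencing a single member. In the other, changing the panel seldom produces a clash.

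**(10) LEMMA:** Let $(J_c)$ be a family and let $\eta>0$ be rational. Some limit procedure converges on each $f\in\mathcal T$ to a finite panel $\rho$ and disjoint finite unions of cells $C_1,\ldots,C_n$, with union $C$, such that:

(a) if $c\in C_i$, $i\notin S$ and $\vec\theta\supseteq\rho$, then $J_c(\vec\theta|S)$ is undefined on some $f[s]$;

(b) if $\vec\theta,\vec\theta'\supseteq\rho$, then the set of $c\notin C$ such that $J_c(\vec\theta)$ and $J_c(\vec\theta')$ clash on some $f[s]$ has measure at most $\eta$.

PROOF: A *site* is a pair consisting of a number $s$ and an $s$-cell. The *value* of $\vec\theta$ at the site is $J_c(\vec\theta)(f[s])$, for $c$ in the cell. Say that $\rho$ *blocks* the site *at* $i$ if $\vec\theta|([n]-\{i\})$ has no value there for any $\vec\theta\supseteq\rho$. By Property (3), blocking is refutable. It passes to extensions of $\rho$.

We first show that clashes yield blocking, by changing one member at a time (compare Fischer, Lynch & Paterson, 1985). Suppose that $\rho',\rho''\supseteq\rho$ have different values at each of finitely many sites. For $0\le j\le n$, let $\chi_j$ take its first $j$ members from $\rho''$ and the others from $\rho'$.

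Go through all pairs consisting of a $j$ and one of the sites. If some finite extension of $\chi_j$ has a value at the site, enlarge the corresponding members of $\rho'$ and $\rho''$ so that $\chi_j$ becomes that extension. At the end, for each pair, either $\chi_j$ has a value at the site or none of its extensions does.

Each of the sites is now blocked by some $\chi_j$. This is clear if some $\chi_j$ has no value there. Otherwise, since $\chi_0$ and $\chi_n$ have different values, so do $\chi_{j-1}$ and $\chi_j$ for some $j$. These two panels differ only in member $j$. If $\vec\theta\supseteq\chi_j$, then $\vec\theta|([n]-\{j\})$ has a common extension with each of them, so any value of it would equal both of theirs. Hence $\chi_j$ blocks the site at $j$.

The procedure starts with $\rho$ and $C$ empty and works in rounds. In each round it looks for finite $\rho',\rho''\supseteq\rho$ and finitely many sites at which they have different values, whose cells cover measure greater than $\eta$ outside $C$. Such objects can be enumerated. If (b) fails they exist, by Property (3) and countable additivity.

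Once they are found, the preceding argument shows that one finite extension of $\rho$ blocks sites covering measure greater than $\eta/(n+1)$ outside $C$. The procedure searches for such an extension, together with the sites and the members at which they are blocked. It adopts the extension, and adds each newly covered $c$ to one $C_i$ such that a site covering $c$ is blocked at $i$. This preserves (a).

Later rounds are restarted whenever an earlier search changes its output. There can be at most $(n+1)/\eta$ enlargements of $C$. By induction on the rounds the procedure converges, and its limit satisfies (b). ■

### 3.3 Proof of the characterization

PROOF OF PROPOSITION (8): If $H$ is identifiable with probability $q$, a constant operator suffices.

For the converse, take a family satisfying (9). Let $r=\lfloor1/q\rfloor+1$. Choose a rational $q'$ with $\max(p',1/r)<q'\le q$, and a rational $\eta>0$ with
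$$r^2\eta<\min\big(rq'-1,\ r(q'-p')\big).$$
For $f\in H$, let $\rho$ and $C$ be as in Lemma (10). Put $u=1-\mathcal M(C)$ and $w=q'-p'\mathcal M(C)$. Then
$$rw-u=u(rq'-1)+(1-u)\,r(q'-p')>r^2\eta.$$
Call $I$ heavy at $s$ if, for some finite $\rho'\supseteq\rho$,
$$\mathcal M\{c\notin C\mid J_c(\rho')(f[s])\in I\}>w-\eta.$$
We verify the hypotheses of Lemma (5).

Suppose that $r$ disjoint intervals are heavy at $s$. The corresponding sets of coins lie outside $C$, and by (10)b any two of them meet in measure at most $\eta$. Hence
$$u\ge r(w-\eta)-\binom r2\eta\ge rw-r^2\eta>u,$$
a contradiction. This gives (5)a.

For (5)b, extend $\rho$ to a panel $\vec\theta$ whose members output a fixed program for $f$ wherever $\rho$ leaves them undefined. All these members strictly identify $f$. By averaging, some $m$-element $S$ has $\sum_{i\in S}\mathcal M(C_i)\le p'\mathcal M(C)$. By (9) and (10)a, the $c\notin C$ for which $J_c(\vec\theta|S)$ strictly identifies $f$ have measure at least $w$. For these $c$, $J_c(\vec\theta)$ identifies $f$ as well.

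Let $e$ be the least correct index. If $e'$ is large enough, then for all large $s$,
$$\mathcal M\{c\notin C\mid J_c(\vec\theta)(f[s])\in[e,e']\}>w-\eta.$$
There are finitely many $s$-cells, so a finite part of $\vec\theta$ shows that $[e,e']$ is heavy at $s$.

Thus a team of $r-1$ identifies $H$, and Corollary (6) finishes the proof. ■

OSW call $\mathcal{SCI}$ *$p$-improvable* if there is an operator $J$ such that $J(\theta)$ strictly identifies, without a coin, every $f\in\mathcal T$ that $\theta$ strictly identifies with probability $p$.

**(11) COROLLARY:** $\mathcal{SCI}$ is $p$-improvable if and only if $p=1$.

PROOF: A $p$-improvement yields an operator that strictly raises $p$ to 1 on $\mathcal T$. For $p<1$ this contradicts Proposition (8) and Corollary (6).

If $\theta$ strictly identifies $f$ with probability 1, then $\theta_c(f[s])$ is defined for all $c$ and $s$, because cells have positive measure. The one-member team in the proof of Corollary (6) needs only these values. An operator can therefore request them and wait for the answers. ■

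## 4 Team improvement

We next consider $k$ operators attached to one panel, and allow any guarantee that relates successful members to successful operators.

**(12) DEFINITION:** A *specification* $\mathcal U$ assigns to each $S\subseteq[n]$ a collection $\mathcal U(S)$ of subsets of $[k]$, closed under supersets. Operators $J_1,\ldots,J_k$ *meet* $\mathcal U$ (strictly or leniently) if for all panels $\vec\theta$, all $f\in\mathcal T$ and all $S$: whenever $\theta_i$ identifies $f$ for every $i\in S$,
$$\{j\mid J_j(\vec\theta)\text{ identifies }f\}\in\mathcal U(S).$$

**(13) PROPOSITION:** $\mathcal U$ can be met strictly if and only if there is $d:[k]\to[n]$ such that $d^{-1}(S)\in\mathcal U(S)$ for all $S$.

PROOF: Given $d$, put $J_j(\vec\theta)=\theta_{d(j)}$.

Conversely, let $J_1,\ldots,J_k$ meet $\mathcal U$ strictly. Apply Lemma (10) with $\eta<1/k$, so that no clash at all occurs outside $C$. Define scientists $\Omega_j$ as follows. On $f[s]$, take the current guess at $\rho$. Spend $s$ steps enumerating facts $J_j(\rho')(f[s'])=v$ with $\rho'\supseteq\rho$ and $s'\le s$. Output a $v$ found with greatest $s'$, or 0 if there is none.

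Suppose that $j\notin C$, $\vec\theta\supseteq\rho$, and $J_j(\vec\theta)$ strictly identifies $f$. Once the guess at $\rho$ is final, each fact enumerated has $v=J_j(\vec\theta)(f[s'])$, and the greatest $s'$ tends to infinity. So $\Omega_j$ identifies $f$.

By Lemma (4), choose $f$ that no $\Omega_j$ identifies. Extend its $\rho$ to a panel $\vec\theta$ all of whose members strictly identify $f$. Put $d(j)=i$ for $j\in C_i$, and define $d$ arbitrarily outside $C$. If $J_j(\vec\theta|S)$ strictly identifies $f$, then $j\in C$ by the last paragraph, and $d(j)\in S$ by (10)a. So $d^{-1}(S)$ includes a member of $\mathcal U(S)$. ■

## 5 Lenient identification

The foregoing proofs defeat an operator by making it miss a single conjecture. We now remove this possibility. In this section, "identify" means "leniently identify."

### 5.1 Voting

Successful members may converge to different correct indices, which prevents a direct vote. It turns out that one of two fixed procedures always brings them into agreement.

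**(14) LEMMA:** There are limit procedures $U_0,U_1$ with the following property. For each $f\in\mathcal T$ there are $\pi\in\{0,1\}$ and a correct $e$ such that $U_\pi(f[s],b)$ converges to $e$ for every correct $b$.

PROOF: Under the OSW reading of correctness, let $\lambda_s(b)$ be the number of $x\le s$ at which $\varphi_{A(f[s],b),s}$ is defined. Under the usual reading, let it be the least $x\le s$ at which that function is undefined, or $s$ if there is none. Then $\lambda_s(b)$ tends to infinity if $A(f,b)$ is correct, and is eventually constant otherwise.

At stage $s$ place markers $\mu_{-1}=\mu_0=0$ and $\mu_{j+1}=\mu_j+1+\lambda_s(\mu_j)$ for $j\ge0$. Let $i\ge0$ be least with $b\le\mu_i$. Put $U_\pi(f[s],b)=A(f[s],\mu_v)$, where $v$ is whichever of $i-1,i$ has parity $\pi$.

Since $A(f,b)$ is correct for all large $b$, there is $j\ge0$ such that $\mu_0,\ldots,\mu_j$ come to rest, and $\mu_j$ is the first of them for which $A(f,\mu_j)$ is correct. Then $\mu_{j+1}$ tends to infinity. A correct $b$ exceeds the final positions of $\mu_0,\ldots,\mu_{j-1}$, so its $i$ is eventually $j$ or $j+1$. If $\pi$ is the parity of $j$, then $U_\pi(f[s],b)$ converges to $A(f,\mu_j)$ in either case. ■

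Let $\mathcal T_\pi$ be the class of functions for which $U_\pi$ works. On $\mathcal T_\pi$, any $p>\frac12$ is leniently raised to 1 by outputting the value, if any, that $U_\pi(f[s],\theta_c(f[s]))$ takes for more than half the coins. Since $\mathcal T=\mathcal T_0\cup\mathcal T_1$, one of these classes is identifiable by no team. So Proposition (8) does not hold for lenient identification on arbitrary $H$.

### 5.2 Limits on lenient improvement

On $\mathcal T$ itself the impossibility survives, even for panels that make no errors.

**(15) PROPOSITION:** If $0\le p<q\le1$, no operator leniently raises $p$ to $q$ on $\mathcal T$. This remains true if the guarantee is required only for mixtures in which each member is either nowhere defined or constantly outputs a program for the function presented.

For teams, copying and voting exhaust the possibilities. A collection of sets is *intersecting* if no two of its sets, equal or not, are disjoint.

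**(16) PROPOSITION:** A specification $\mathcal U$ can be met leniently if and only if there are a partition of $[k]$ into possibly empty sets $\Delta,V_0,V_1$, a map $d:\Delta\to[n]$, and intersecting collections $\mathcal W_j$ of subsets of $[n]$ for $j\in V_0\cup V_1$, such that for all $S$ and both $\pi\in\{0,1\}$,
$$d^{-1}(S)\cup\{j\in V_\pi\mid S\in\mathcal W_j\}\in\mathcal U(S).$$

Both proofs are deferred to Section 5.4. We first derive the team sizes.

**(17) COROLLARY:** Let $1\le m\le n$. Consider the guarantee that at least one of $k$ operators identifies $f\in\mathcal T$ whenever at least $m$ of the $n$ members do. The least $k$ for which it can be given is:

(a) $n-m+1$ for strict identification;

(b) $\min\big(n-m+1,\ \max(2,\,n-2m+3)\big)$ for lenient identification.

PROOF: The range of $d$ meets every $m$-element set just in case it has at least $n-m+1$ elements. With Proposition (13), this proves (a). Copying also gives the first upper bound in (b).

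For the second upper bound, copy $\max(0,n-2m+1)$ members. The sets of at least $m$ remaining members form an intersecting collection. Use it once in $V_0$ and once in $V_1$.

For the lower bound we use the theorem of Lovász (1978): if $x\ge2m$, the $m$-element subsets of an $x$-element set cannot be covered by fewer than $x-2m+2$ intersecting collections. Apply Proposition (16), and let $g$ be the size of $\Delta$. If $g\ge n-m+1$ we are done. Otherwise at least $n-g\ge m$ members lie outside the range of $d$. For each $\pi$, their $m$-element subsets are covered by the $\mathcal W_j$ with $j\in V_\pi$. So each $V_\pi$ has at least $\max(1,n-g-2m+2)$ elements. Hence $k\ge2$ and $k\ge g+(n-g-2m+2)+1$. ■

### 5.3 Three lemmas

The first lemma produces programs that appear to compute the same function. After a limit procedure has decided where to divide them, those above the division really do compute it, while every index bounded by means of the others is wrong.

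**(18) LEMMA:** Let $L_r(f[s],a_1,\ldots,a_r)$, for $r\in[K]$, and $D(f[s],a_1,\ldots,a_K)$ be limit procedures, where $D$ outputs pairs $(g,z)$ with $0\le g<K$. Suppose that each converges on $f$ whenever all its parameters are programs for $f$. Then there are $f\in\mathcal T$ and $a_1,\ldots,a_K$ on which all of them converge, say to $\ell_1,\ldots,\ell_K$ and $(g,z)$, such that:

(a) $a_{g+1},\ldots,a_K$ are programs for $f$; and

(b) if $g>0$, no $e\le\ell_g$ is an index for an infinite subset of $f$.

PROOF: By the recursion theorem and the s-m-n theorem, the construction may use an infinite supply of programs whose values it defines itself. It maintains current programs $a_1,\ldots,a_K$, a finite sequence $\tau$ (initially empty), and a stored *record* $(\ell_1,\ldots,\ell_K,g,z)$ (initially absent). Write $\tau0^\omega$ for $\tau$ followed by zeros.

*Stage $s$:* Compute the outputs of all the procedures on $(\tau0^\omega)[s]$ and the current programs.

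*Case 1:* No record is stored, or the outputs differ from it. Store them. Lengthen $\tau$ by at least one zero, and until it includes $(\tau0^\omega)[s]$.

*Case 2:* Case 1 fails, $g>0$, and for some $e\le\ell_g$ the function $\varphi_{e,s}$ does not contradict $\tau$ and is defined at some $x$ with $lh(\tau)\le x\le s$. Take the least such $e$, and extend $\tau$ so that $\tau(x)\ne\varphi_e(x)$. Replace $a_{g+1},\ldots,a_K$ by unused programs.

Whether or not either case applies, end the stage by defining all current programs to agree with $\tau$ below $lh(\tau)$. Define those $a_r$ with $r>g$ to agree with $\tau0^\omega$ on all arguments up to $s$ as well.

These definitions are consistent. At the end of each stage all current programs agree with $\tau0^\omega$ where defined, and $a_1,\ldots,a_g$ are defined exactly below $lh(\tau)$. So the programs kept in Case 2 can follow the new $\tau$. Note also that each $e$ is used in Case 2 at most once.

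Suppose that the two cases together occur infinitely often. Then the union $f$ of the sequences $\tau$ is total recursive. We show by induction on $r$ that $a_r$ is eventually a fixed program for $f$, and that the stored $\ell_r$ is eventually constant.

Assume this below $r$. The program $a_r$ is replaced only on account of some $e\le\ell_g$ with $g<r$. These $e$ are bounded, so there are finitely many replacements. The final $a_r$ computes $f$, and therefore $L_r$ converges on $f$ and the final $a_1,\ldots,a_r$. Every stored record was computed from an initial segment of $f$, so the stored $\ell_r$ is eventually constant.

The same reasoning now applies to $D$. Hence Case 1 occurs finitely often. But then the $e$ available to Case 2 are bounded, so it also occurs finitely often, a contradiction.

So from some stage on neither case occurs. Let $f=\tau0^\omega$ for the final $\tau$. All the procedures converge to the stored record, and (a) holds. A violation of (b) would eventually trigger Case 2. ■

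From now on a *tuple* is a strictly increasing $n$-tuple $t=(t_1,\ldots,t_n)$ of positive integers. A *chain* is a list of tuples
$$t^j=(x_1,\ldots,x_j,y_{j+1},\ldots,y_n),\qquad 0\le j\le n,$$
where $x_1<\cdots<x_n<y_1<\cdots<y_n$. The next lemma combines the standard repeated use of the Cauchy–Schwarz inequality with the exchange of limits on weakly compact sets (Grothendieck, 1952).

**(19) LEMMA:** For all $n$ and $\varepsilon>0$ there is $K$ with the following property. If events $Y_t$, indexed by the tuples from $[K]$, all have probability at least $\varepsilon$, then the events along some chain have an intersection of positive probability.

PROOF: Suppose that every $K$ has a counterexample. Regard each as a probability measure on the compact space of sets of tuples, and take a weak limit point. This gives events $Y_t$ for all tuples, each of probability at least $\varepsilon$, whose intersection along every chain is null. Put $Y_t=\emptyset$ if $t$ is not increasing.

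Fix a nonprincipal ultrafilter on the positive integers. For an event depending on an ordered list of integer variables, its *weight* is the iterated limit of its probability along the ultrafilter, with the first variable outermost.

Consider an event $B\cap B'$ and adjacent variables $w,w'$, where $B$ does not depend on $w'$ and $B'$ does not depend on $w$. Fix the variables preceding these two, and let $z$ stand for those following. On uniformly bounded families of random variables indexed by $z$, the form $\lim_z E[X_zX'_z]$ is a semi-inner product. In the associated Hilbert space, the indicators of $B$ and $B'$ give vectors $\beta_w,\beta'_{w'}$ of norm at most 1. Let $\beta,\beta'$ be their weak limits along the ultrafilter. The limit over $w,w'$, in either order, is $\langle\beta,\beta'\rangle$. Two facts follow.

(i) Exchanging $w$ and $w'$ in the order preserves the weight.

(ii) If $B'$ is $B$ with $w'$ put for $w$, then the weight of $B\cap B'$ is at least the square of the weight of $B$. For $\langle\beta,\beta\rangle\ge\langle\beta,1\rangle^2$, and the outer limits commute with squaring.

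The event $Y_{(x_1,\ldots,x_n)}$ has weight at least $\varepsilon$. Apply (ii) to each $x_i$ in turn, with $y_i$ as its duplicate. The intersection of the resulting $2^n$ events has weight at least $\varepsilon^{2^n}$ in the order $x_1,y_1,\ldots,x_n,y_n$. The same bound holds for the larger event $\bigcap_jY_{t^j}$.

If $i<i'$, no $t^j$ contains both $y_i$ and $x_{i'}$. So by (i) we may pass to the order $x_1,\ldots,x_n,y_1,\ldots,y_n$. Since the weight is positive, we can choose increasing values for these variables, one after another, that make the probability positive. This is a contradiction. ■

We now combine the two lemmas. Let $c$ range over $[k]$ or $Coin$. Let $F_c(\vec b,f[s])$ be a total recursive function of $\vec b\in N^n$, $f[s]$ and the $s$-cell of $c$. Given $f$ and numbers $a_1,\ldots,a_K,s_1,\ldots,s_K$, we use the following terms for tuples $t$ from $[K]$.

- $a_t$ is $(a_{t_1},\ldots,a_{t_n})$, and $v_c(t)$ is the limit of $F_c(a_t,f[s])$, if it exists.
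- $t$ is *settled* for $c$ if $F_c(a_t,f[s])$ is constant for $s\ge s_{t_n}$.
- A tuple $t'$ is an *$i$-neighbor* of $t$ if it differs from $t$ only in place $i$ and $t'_n\le t_n$.
- $i$ is *pivotal* for $c$ at $t$ if $v_c(t)$ and $v_c(t')$ exist and differ, for some $i$-neighbor $t'$ of $t$.

**(20) LEMMA:** Let $\varepsilon>0$ be rational and let $K$ be as in Lemma (19). For $r\in[K]$, let $P_r(s,f,a_1,\ldots,a_r)$ be a refutable condition that some $s$ satisfies whenever $a_1,\ldots,a_r$ are programs for $f$. Then there are $f\in\mathcal T$, numbers $a_r,s_r$ such that $s_r$ satisfies $P_r$ for each $r$, and a tuple $t$ from $[K]$, such that:

(a) the entries of $a_t$ are programs for $f$; and

(b) for all $c$ outside a set of measure at most $\varepsilon$: if $t$ is settled for $c$, then either some member is pivotal for $c$ at $t$, or $v_c(t)$ is not correct for $f$.

PROOF: Given any $f$ and numbers $a_r,s_r$, let $Y_t$ be the set of $c$ such that:

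- $t$ is settled for $c$;
- $v_c(t')=v_c(t)$ for every settled neighbor $t'$ of $t$; and
- $v_c(t')\ne v_c(t)$ for every settled $t'$ with $t'_n<t_1$.

No $c$ lies in $Y_{t^j}$ for all the tuples of a chain. For the first two clauses would give $v_c(t^0)=\cdots=v_c(t^n)$, contradicting the third clause for $t^0$. By Lemma (19), some $t$ has $\mathcal M(Y_t)<\varepsilon$.

Define $Y^u_t$ in the same way, but test each tuple $t'$ for settledness only up to $s=u$, and use $F_c(a_{t'},f[s_{t'_n}])$ in place of $v_c(t')$. The measure of $Y^u_t$ is a rational number computable from $f$ and the parameters. For each $c$, membership in $Y^u_t$ eventually agrees with membership in $Y_t$, so $\mathcal M(Y^u_t)\to\mathcal M(Y_t)$. Hence some pair $(t,u_0)$ satisfies the refutable condition that $\mathcal M(Y^u_t)\le\varepsilon$ for all $u\ge u_0$. Every such pair has $\mathcal M(Y_t)\le\varepsilon$.

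Let $L_r$ search for numbers $s_1,\ldots,s_r$ satisfying $P_1,\ldots,P_r$, using a separate search for each. It outputs a code of its current guesses, chosen to be at least as large as each of the finitely many values $F_c(a_{t'},f[s_{t'_n}])$ with $t'_n\le r$. Let $D$ use the current $s_1,\ldots,s_K$ to search for $(t,u_0)$, and output $g=t_1-1$ together with this pair. These procedures satisfy the hypothesis of Lemma (18).

Take $f$ and $a_1,\ldots,a_K$ from that lemma. All the searches converge, so each $s_r$ satisfies $P_r$ and $\mathcal M(Y_t)\le\varepsilon$. Clause (a) follows from (18)a. Suppose that $c\notin Y_t$, that $t$ is settled for $c$, and that no member is pivotal. Then $v_c(t)=v_c(t')$ for some settled $t'$ with $t'_n\le g$. So $v_c(t)\le\ell_g$, and by (18)b it is not correct. ■

### 5.4 Proofs of the propositions

Let $J$ be an $n$-place operator and let $S,S'$ be disjoint. Put $\Omega_{S,S'}(\sigma)=v$ if
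$$J(\rho|S)(\sigma)=J(\rho'|S')(\sigma)=v$$
for some finite $\rho,\rho'$. Any $\rho|S$ and $\rho'|S'$ have a common extension, so $v$ is unique and $\Omega_{S,S'}$ is a scientist. For the same reason:

**(21)** If $J(\vec\theta|S)$ and $J(\vec\theta|S')$ both identify $f$, so does $\Omega_{S,S'}$. The same holds with a fixed coin $c$ supplied to all three.

For $\vec b\in N^n$, let $\kappa(\vec b)$ be the panel whose member $i$ constantly outputs $b_i$.

PROOF OF PROPOSITION (15): Suppose otherwise. We may assume that $q$ is rational. We obtain a family $(J_c)$ and $p'=m/n<q$ such that (9) holds for the panels $\kappa(\vec b)$ whose entries are programs for $f$.

*Case 1: $p'\le\frac12$.* By Erdős, Ko & Rado (1961), when $n\ge2m$ an intersecting collection contains at most the fraction $m/n$ of the $m$-element subsets of $[n]$. Fix $f$ and programs $\vec b$ for it. For each $c$, consider the $m$-element sets $S$ such that $J_c(\kappa(\vec b)|S)$ identifies $f$. Their expected fraction is at least $q$, so with probability at least $q-p'$ two of them are disjoint.

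By (21), one of the finitely many $\Omega_{S,S'}$ identifies $f$ with probability $(q-p')/4^n$. Since $f$ was arbitrary, Corollary (6) gives a finite team that identifies $\mathcal T$. This contradicts Lemma (4).

*Case 2: $p'>\frac12$.* Let $F_c(\vec b,f[s])$ be the value on $(fc)[s]$ of the delay of $J(\kappa(\vec b))$. Say that $c$ *succeeds* with $(\vec b,S)$ if $J_c(\kappa(\vec b)|S)$ identifies $f$. Monotonicity gives:

**(22)** If $c$ succeeds with $(\vec b,S)$, then $F_c(\vec b',f[s])$ converges to one and the same correct index for all $\vec b'$ that agree with $\vec b$ on $S$.

Let $Z(t,S,s)$ be the set of $c$ for which $F_c(a_{t'},f[u])$ takes a single value, as $u$ ranges over the numbers $\ge s$ and $t'$ over the tuples that agree with $t$ on $S$ and have $t'_n\le t_n$.

Choose a rational $\varepsilon$ with $0<\varepsilon<q-p'$. Let $P_r$ say that $\mathcal M(Z(t,S,s))\ge q-\varepsilon$ for all $t$ with $t_n=r$ and all $m$-element $S$. This is refutable, since the complement of $Z(t,S,s)$ is an enumerable union of cells. If $a_1,\ldots,a_r$ are programs for $f$, it holds for large $s$, by (9) and (22).

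Apply Lemma (20), obtaining in particular $f$ and $t$. Let $\Delta_i$ be the set of $c$ whose least pivotal member at $t$ is $i$. Let $\Delta=\bigcup_i\Delta_i$ and $\delta=\mathcal M(\Delta)$. Let $W$ be the set of $c\notin\Delta$ for which $t$ is settled and $v_c(t)$ is not correct.

If $c\in Z(t,S,s_{t_n})$, then $t$ is settled for $c$ and no member outside $S$ is pivotal. So $P_{t_n}$ and (20)b give
$$q-\varepsilon\le\sum_{i\in S}\mathcal M(\Delta_i)+\mathcal M(W)+\varepsilon.$$
If $c$ succeeds with $(a_t,S)$, then by (22) no member outside $S$ is pivotal and $c\notin W$. So (9) and (20)a give
$$q\le\sum_{i\in S}\mathcal M(\Delta_i)+1-\delta-\mathcal M(W).$$
Add the two inequalities and average over the $m$-element sets $S$. The result is
$$2q-2\varepsilon\le1+(2p'-1)\delta\le2p',$$
contrary to the choice of $\varepsilon$. ■

PROOF OF PROPOSITION (16): Suppose that the partition exists. For $j\in\Delta$, let $J_j$ copy member $d(j)$. For $j\in V_\pi$, put $J_j(\vec\theta)(\sigma)=v$ if, for some $S\in\mathcal W_j$, every $i\in S$ has $\theta_i(\sigma)$ defined and $U_\pi(\sigma,\theta_i(\sigma))=v$. Since $\mathcal W_j$ is intersecting, this defines an operator.

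Let the members in $S$ identify $f$, and take the $\pi$ that Lemma (14) provides for $f$. Then $J_j(\vec\theta)$ identifies $f$ for each $j\in d^{-1}(S)$, and for each $j\in V_\pi$ with $S\in\mathcal W_j$. So $\mathcal U$ is met.

Conversely, let $J_1,\ldots,J_k$ meet $\mathcal U$. By Lemma (4), choose a coding that defeats the scientists $\Omega_{S,S'}$ of all these operators. Let $F_j(\vec b,f[s])$ be the result of applying $dec$ to the value on $f^*[s]$ of the delay of $J_j(\kappa(enc\,\vec b))$. Here $enc$ acts on each entry.

Say now that $j$ *succeeds* with $(\vec b,S)$ if $J_j(\kappa(enc\,\vec b)|S)$ identifies $f^*$. Then (22) holds again. By (21), for each $j$ the sets $S$ with which it succeeds form an intersecting collection. If the entries of $\vec b$ are programs for $f$, then for each $S$ the set of succeeding $j$ belongs to $\mathcal U(S)$.

Define $Z(t,S,s)\subseteq[k]$ as in the last proof. Let $P_r$ say that for each $t$ with $t_n=r$ there are intersecting collections $\mathcal X_1,\ldots,\mathcal X_k$ such that, for all $S$, the set $\{j\mid S\in\mathcal X_j\}$ belongs to $\mathcal U(S)$ and is included in $Z(t,S,s)$. There are finitely many choices of collections, so $P_r$ is refutable. If $a_1,\ldots,a_r$ are programs for $f$, the collections of successes witness $P_r$ for large $s$.

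Apply Lemma (20) with $\varepsilon<1/k$, so that its exceptional set is empty. Fix collections $\mathcal X_j$ witnessing $P_{t_n}$ at the resulting $t$. Divide $[k]$ as follows.

- $\Delta$ consists of the $j$ that have a pivotal member at $t$. Let $d(j)$ be such a member.
- $V_0$ consists of the other $j$ for which $t$ is settled. For these, put $\mathcal W_j=\mathcal X_j$.
- $V_1$ consists of the rest. For these, put $\mathcal W_j=\{S\mid j\text{ succeeds with }(a_t,S)\}$.

If $S\in\mathcal X_j$, then $j\in Z(t,S,s_{t_n})$. So $t$ is settled for $j$, and every pivotal member lies in $S$. Hence $j\in d^{-1}(S)$ or $j\in V_0$. As $\mathcal U(S)$ is closed under supersets, the required condition holds for $\pi=0$.

If $j$ succeeds with $(a_t,S)$, then by (22) the index $v_j(t)$ is correct and every pivotal member lies in $S$. By (20)b, $j\notin V_0$. Hence $j\in d^{-1}(S)$, or else $j\in V_1$ and $S\in\mathcal W_j$. By (20)a the set of succeeding $j$ belongs to $\mathcal U(S)$, so the condition holds for $\pi=1$. ■

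## 6 Concluding remarks

The negative results depend on the possibility that a scientist never answers. They leave intact the improvement of total scientists, including the rigorous scientists of OSW. They also show how little of a program is needed to escape them. The delay of a scientist can be formed by anyone who can run it for a prescribed number of steps, and after that the constructions of Pitt and of Pitt & Smith apply. With such a clock, probability $0.51$ becomes certainty. Without it, no probability can be raised uniformly on $\mathcal T$.

For strict identification, Proposition (8) settles probability improvement on every class of functions. For lenient identification we have settled it on $\mathcal T$, and Section 5.1 shows that some subclasses behave differently. A characterization of those subclasses remains to be found.
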